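# A stochastic finite-difference ellipsoid scheme for quasiconvex minimax problems: convergence rate without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f(x)=\max_{1\le i\le r}f_i(x)$ over a convex compact set in $\mathbb R^n$, using values of the $f_i$ corrupted by noise of variance at most $\sigma^2$. Each $f_i$ is quasiconvex and $L_1$-Lipschitz, and its gradient is $L_2$-Lipschitz with norm at least $\gamma$ on the feasible set. A theorem of Khachatryan gives the error $O(N^{-1/4})$ after $N$ evaluations, with a constant proportional to the condition number $L_1/\gamma$. We prove that, up to logarithmic factors, accuracy $\varepsilon$ is reached with $n^2$ iterations and
$$n^3\sigma^2/\varepsilon^2+n^4(1+\sigma^2/\delta^2)$$
evaluations, where $\delta=\min\{\gamma,\gamma^2/L_2\}$. Thus the rate becomes $n^{3/2}\sigma N^{-1/2}$, and $L_1$, $L_2$, $\gamma$ and the diameter enter it only through logarithms.

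Lower bounds show that both noise terms are necessary, up to powers of $n$ and logarithms. They also show that the factor $(L_1/\gamma)^2$ is unavoidable when only the maximum $f$ is observed. If a point where $f_i$ is at most the optimal value is known for each $i$, neither smoothness nor a condition on the gradients is needed.

**Keywords:** quasiconvex function, noisy evaluations, finite-difference scheme, ellipsoid method, gauge, convergence rate, lower bound

**Mathematics Subject Classification:** 90C26, 90C56, 90C15, 65K05.

## Introduction. The cost of noisy evaluations

Iterative methods for quasiconvex functions go back to Nesterov's normalized gradient method [1]. Many applications lead to a maximum of such functions; see the survey [2]. These methods use the shape of the level sets rather than the size of the gradient, so they can also be run with exact comparisons [3]. Noise makes the problem harder, since a level set is difficult to locate where the function is nearly flat.

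For convex functions, minimization from noisy values is well developed. Accuracy $\varepsilon$ costs $\mathrm{poly}(n)\varepsilon^{-2}$ evaluations up to logarithms [4, 5], and Newton-type methods give the factor $n^3$ [6, 7]. The optimal exponent of $n$ is now known to lie between $5/2$ and $2+1/\sqrt2$ [8, 9]. These results rely on convexity. The schemes of [10, 11] treat smooth quasar-convex functions, with exact values or with the same random sample at both points of a difference. Maxima of quasiconvex functions under independent noise were studied by Khachatryan [12], whose work is our starting point. The later paper [13] adds functional constraints and obtains the rate $k^{-1/4}$ in the number of iterations.

We use the following notation:

- $(x,y)$ is the scalar product, and $f'(x)$ is the gradient;
- $B_\rho(x)$ is the closed ball with center $x$ and radius $\rho$, and $\Pi_M$ is the projection onto $M$;
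- $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms;
- $C$ denotes absolute constants that may change from line to line;
- $\widetilde O$ hides a fixed power of the logarithm of the parameters.

Let $M\subset\mathbb R^n$ be convex and compact. We study the problem
$$f(x)=\max_{1\le i\le r}f_i(x)\to\min,\qquad x\in M.\tag{0.1}$$
We denote a minimizer by $x^*$ and put $f^*=f(x^*)$.

**Definition 0.1.** A function on a convex set is *quasiconvex* if all its sublevel sets are convex. A point $x\in M$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$.

Two assumptions are in force throughout.

- A1) Each $f_i$ is quasiconvex and $L_1$-Lipschitz on a known convex compact set $U\supset M+B_1(0)$. We put $D=\operatorname{diam}U$.
- A2) One evaluation consists of choosing $i$ and $y\in U$ and observing $\tilde f_i(y)=f_i(y)+\xi$. Conditionally on this choice and on the past, $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]\le\sigma^2$.

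In [12] the method is also given, at each iterate $x\in M$, an exact active index, that is, an index $j$ with $f_j(x)=f(x)$. We do not require this. Put $\bar r=1$ if such an index is supplied, and $\bar r=r$ otherwise.

Theorem 2.1 of [12] assumes that the gradients are $L_2$-Lipschitz and that $\|f_i'\|\ge\gamma>0$ on $M$. Its scheme is projected descent along the average of $k$ two-point differences at iteration $k$. It gives
$$\mathbb E\Big[\min_{k\le T}f(x^k)\Big]-f^*\le \frac{P}{\sqrt T},\qquad\text{with a constant }P\ge\frac{L_1}{\gamma}\,n^2(L_1^2+\sigma^2).$$
Since $T$ iterations use $N=T(T+1)$ evaluations, this guarantee requires about $(P/\varepsilon)^4$ evaluations.

In the present paper we show that, under the same hypotheses, an $\varepsilon$-solution can be found and identified with $\widetilde O(n^2)$ iterations and
$$\widetilde O\left(\frac{n^3\sigma^2}{\varepsilon^2}+n^4\Big(1+\frac{\sigma^2}{\delta^2}\Big)\right)\ \text{evaluations},\qquad \delta=\min\Big\{\gamma,\frac{\gamma^2}{L_2}\Big\}.\tag{0.2}$$
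The exponent of $1/\varepsilon$ drops from 4 to 2. Apart from logarithms, small gradients now cost only an additive term that does not depend on $\varepsilon$. The gradient bound is needed only at values above $f^*+\varepsilon/2$, and for $r\le n$ the active index is not needed for (0.2).

The factor $L_1/\gamma$ in [12] comes from the inequality $f(x)-f^*\le (L_1/\gamma)(f_j'(x),x-x^*)$. We do not use this inequality. Finite differences serve only to find one point $p$, possibly infeasible, at which the active component is lower than at $x$. We then replace that component by the logarithm of the distance to a random level set, measured by the gauge centered at $p$. This function can be estimated from noisy values however flat the component is, and the estimates drive an ellipsoid method.

Several ingredients come from earlier work. Optimization from membership tests and an interior point is classical; see [14]. Gauges centered at a separate point for each constraint appear in [15]. Gaussian averages of a logarithm were used within an ellipsoid method, for star-convex functions, in [16]. Small updates of a metric from Gaussian samples are used in [6, 7], and traceless updates in [17].

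Section 1 contains the auxiliary statements, Section 2 the main theorem, and Section 3 the strongly quasiconvex case. Section 4 proves the lower bounds.

## 1 Auxiliary facts on level sets and noisy values

In this section $0<\rho\le1/2$, and $\ell$ is an integer with $\ell\ge C_0\ln(nD/\rho)$. Here $C_0$ is a sufficiently large absolute constant, on which the constants $C$ do not depend. Since $D/\rho\ge4$, we have $\ell\ge C_0$ and $nD/\rho\le e^{\ell/C_0}$. We use these two facts without further comment. Put
$$\theta=\ell^{-1/2},\qquad \nu=\frac1{100\,\ell},\qquad \Lambda=n\ell^2,$$
$$Q(z)=nzz^\top-\|z\|^2I,\qquad b(z)=\Big(\frac n\theta+\theta-\theta(\|z\|^2-n)\Big)z .$$
The matrix $Q(z)$ is symmetric and has zero trace. For a standard Gaussian vector $z$ and unit vectors $e,e'$, Gaussian moment bounds give
$$\mathbb E[(e,Q(z)e')^2]\le Cn^2,\qquad \mathbb E[(e,b(z))^2]\le Cn^2\ell.\tag{1.1}$$

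Given points $c,p$ and an invertible matrix $A$, define the random point
$$X=p+\frac{c+\theta Az/n-p}{1+e^{\omega}},\tag{1.2}$$
where $z$ is standard Gaussian and $\omega$ is independent of $z$ and uniform on $[-\ell,\ell]$. The next statement takes the place of the subgradient inequality.

**Proposition 1.1.** *Let $K\subset U$ be closed and convex, and let $c,p,w\in U$ satisfy*
$$B_\rho(p)\subset K,\qquad w\in K,\qquad B_\rho(c)\cap K=\varnothing .$$
*Suppose that $\|A\|\le8nD$ and that $u=A^{-1}(w-c)$ satisfies $1\le\|u\|\le1+\nu$. Then*
$$\mathbb E\big[\mathbf 1\{X\notin K\}\,(u,Q(z)u+b(z))\big]\le-6\nu .$$

**Proof.** The gauge $\Gamma(y)=\inf\{t>0:p+(y-p)/t\in K\}$ is convex and Lipschitz, and $\Gamma(y)\le\|y-p\|/\rho$. Put
$$q(z)=\Gamma(c+\theta Az/n)-1,\qquad z^*=nu/\theta .$$
The convex function $q$ has three properties.

- Since $w\in K$, we have $q(z^*)\le0$.
- Since $c\notin K$, we have $q(0)>0$. The point $p+(c-p)/(1+q(0))$ lies in $K$ at distance at most $Dq(0)$ from $c$. Hence $q(0)\ge\rho/D>e^{-\ell}$.
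- If $\|z\|\le10\sqrt n$, then $q(z)\le D(1+80\sqrt n)/\rho<e^\ell$.

By convexity, $\max\{q(z),q(-z)\}\ge q(0)$. Therefore the open set $\Omega=\{z:e^{-\ell}<q(z)<e^\ell\}$ has Gaussian measure at least $1/2-1/100$.

The event $X\notin K$ is the event $e^\omega<q(z)$. So $G(z)=\mathbb P(X\notin K\mid z)$ is Lipschitz. It equals $(\ell+\ln q(z))/(2\ell)$ on $\Omega$, and takes its extreme values $0$ and $1$ outside $\Omega$. Put $J(z)=(G'(z),z-z^*)$. Convexity gives $(q'(z),z-z^*)\ge q(z)$ almost everywhere. Hence, almost everywhere,
$$J\ge\frac1{2\ell}\ \text{ on }\Omega,\qquad J=0\ \text{ outside }\Omega.\tag{1.3}$$

Write $s=(z,u)$ and $\chi=\|z\|^2-n$. For a Lipschitz function $\psi$, Gaussian integration by parts gives
$$\mathbb E[\psi J]=\mathbb E\Big[G\cdot\big\{\psi\cdot(\chi-ns/\theta)-(\psi',z-z^*)\big\}\Big].\tag{1.4}$$
Take $\psi=1+\theta s$. The expression in braces becomes
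$$\chi-\frac{ns}\theta+\theta s\chi-ns^2-\theta s+n\|u\|^2=-(u,Q(z)u+b(z))-(\|u\|^2-1)\chi .$$
With $\psi_\pm=\max\{\pm\psi,0\}$, we obtain
$$\mathbb E[G\cdot(u,Qu+b)]=-\mathbb E[\psi_+J]+\mathbb E[\psi_-J]-(\|u\|^2-1)\,\mathbb E[G\chi].\tag{1.5}$$
We bound the three terms in turn.

By Chebyshev's inequality, $\mathbb P(\psi<1/2)\le16/\ell$. So (1.3) gives
$$\mathbb E[\psi_+J]\ge\frac1{4\ell}\Big(0.49-\frac{16}\ell\Big)\ge10\nu .$$

Next apply (1.4) to $\psi_-$. The expression in braces has $L^2$-norm at most $Cn\sqrt\ell$. It vanishes outside the event $s\le-\sqrt\ell$, whose probability is at most $e^{-\ell/8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\psi_-J]\le Cn\sqrt\ell\,e^{-\ell/16}\le\nu .$$

Finally, fix $\omega$. The set $V=\{z:X\in K\}$ is convex and has nonempty interior. By the Brascamp–Lieb inequality [18], a standard Gaussian vector conditioned on such a set has covariance at most $I$. Let $m=\mathbb E[z\mid z\in V]$, and let $e$ be a unit vector with $m=\|m\|e$. Then
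$$\mathbb E[\mathbf 1_V\chi]\le\mathbb P(V)\|m\|^2\le\mathbb E[\mathbf 1_V(z,e)^2]\le1 .$$
Averaging over $\omega$ and using $\mathbb E[\chi]=0$ gives $-\mathbb E[G\chi]\le1$. Since $0\le\|u\|^2-1\le3\nu$, the right side of (1.5) is at most $-10\nu+\nu+3\nu$. $\square$

**Lemma 1.1.** *Let the pairs $(z_i,Y_i)$, $i=1,\dots,n$, be generated successively. Suppose that $z_i$ is standard Gaussian and independent of the past, and that $\mathbb E[Y_i^2\mid\text{past},z_i]\le5$. Put*
$$\widehat Q=\frac1n\sum_{i=1}^nY_iQ(z_i),\qquad \widehat b=\frac1n\sum_{i=1}^nY_ib(z_i).\tag{1.6}$$
*Then for every fixed $u$ with $\|u\|\le2$,*
$$\mathbb E\big[\|\widehat Qu+\widehat b\|^2\big]\le Cn^2\ell,\qquad \mathbb E\big[\|\widehat Q\|_F^2\big]\le Cn^3.\tag{1.7}$$
*If also $|Y_i|\le\Lambda$, then $\|\widehat Q\|\le24n^2\ell^3$ with probability at least $1-e^{-\ell}$.*

**Proof.** By (1.1) and the Cauchy–Schwarz inequality, the conditional mean of $Y_i(Q(z_i)u+b(z_i))$ has norm at most $Cn\sqrt\ell$. The conditional mean of $Y_iQ(z_i)$ has operator norm at most $Cn$, and hence squared Frobenius norm at most $Cn^3$.

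Summing (1.1) over an orthonormal basis bounds the second moments of these two summands by $Cn^3\ell$ and $Cn^4$. The centered summands are martingale differences, so averaging divides these bounds by $n$. This proves (1.7).

Let $Z$ be the matrix with columns $z_i$. For every unit vector $e$,
$$|(e,\widehat Qe)|\le\frac\Lambda n\sum_i\big(n(e,z_i)^2+\|z_i\|^2\big)\le2\Lambda\|Z\|^2 .$$
A standard Gaussian $n\times n$ matrix satisfies $\mathbb P(\|Z\|>2\sqrt n+t)\le e^{-t^2/2}$ [19, Theorem II.13]. Taking $t=\sqrt{2\ell}$ gives $\|Z\|^2\le12n\ell$ with the required probability. $\square$

We will use the median-of-means estimator [4]. For $t>0$ and $l\ge1$, it estimates a value $f_j(y)$ to within $t$, with probability at least $1-e^{-l}$, from $Cl(1+\sigma^2/t^2)$ evaluations. Under A2) this follows from the conditional Chebyshev inequality for each block and the Azuma–Hoeffding inequality for the number of inaccurate blocks.

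Let $\varphi(a)=1/(1+e^{-a})$. The next lemma uses the standard device of estimating powers by products of separate sample means.

**Lemma 1.2.** *Let $y\in U$, $\lambda_0\in\mathbb R$, $t>0$ and $a=(f_j(y)-\lambda_0)/t$. From $C\ell(1+\sigma^2/t^2)$ evaluations one can compute a random variable $Y$ such that*
$$|Y|\le\Lambda,\qquad \mathbb E[Y^2]\le5,\qquad |\mathbb E[Y]-\varphi(a)|\le5/\Lambda .$$

**Proof.** By median of means, compute $a_0$ such that $|a_0-a|\le1/4$ with probability at least $1-e^{-\ell}$. Then compute fresh sample means $a_1,\dots,a_\ell$, each with conditional mean $a$ and conditional variance at most $1/16$. Let $Y$ be the projection onto $[-\Lambda,\Lambda]$ of
$$Y_0=\sum_{k=0}^{\ell}\frac{\varphi^{(k)}(a_0)}{k!}\prod_{i=1}^k(a_i-a_0).$$
The function $\varphi$ is analytic and bounded by 1 in the strip $|\operatorname{Im}a|<\pi/2$. By Cauchy's estimate, its Taylor coefficients at real points have modulus at most 1.

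Condition on a first stage with $|a_0-a|\le1/4$. The $k$-th product has mean $(a-a_0)^k$ and $L^2$-norm at most $2^{-k}$. Hence
$$\mathbb E[Y_0^2]\le4,\qquad |\mathbb E[Y_0]-\varphi(a)|\le4^{-\ell},\qquad \mathbb E|Y-Y_0|\le\mathbb E[Y_0^2]/\Lambda\le4/\Lambda .$$
The complementary event adds at most $\Lambda^2e^{-\ell}$ to the second moment and at most $(\Lambda+1)e^{-\ell}$ to the bias. The claims follow. $\square$

Smoothness enters the scheme only through the following lemma.

**Lemma 1.3.** *Let $f_j'$ be $L_2$-Lipschitz on $U$, let $x\in M$, and let $\delta$ be as in (0.2). From $Cn^2\ell^2(1+\sigma^2/\delta^2)$ evaluations one can compute a point $p\in B_{1/2}(x)$ with the following property. If $\|f_j'(x)\|\ge\gamma$, then $f_j(p)\le f_j(x)-\delta/16$ with probability at least $1-e^{-\ell}$.*

**Proof.** Put $g=f_j'(x)$, $h=\delta/\gamma=\min\{1,\gamma/L_2\}$ and $\alpha=h/16$, and suppose $\|g\|\ge\gamma$. As in [12], consider
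$$H=\frac n{2\alpha}\big(\tilde f_j(x+\alpha e)-\tilde f_j(x-\alpha e)\big)e,$$
with $e$ uniform on the unit sphere. By the divergence theorem, $\mathbb E[H]$ is the average of $f_j'$ over $B_\alpha(x)$. So $\|\mathbb E[H]-g\|\le L_2\alpha\le\|g\|/16$. On this ball $\|f_j'\|\le2\|g\|$, and therefore
$$\mathbb E[\|H\|^2]\le Cn^2(\|g\|^2+\sigma^2/\alpha^2)\le Cn^2\|g\|^2(1+\sigma^2/\delta^2).$$

By Chebyshev's inequality, the mean $\hat g$ of a batch of size $Cn^2(1+\sigma^2/\delta^2)$ satisfies $\|\hat g-g\|\le\|g\|/4$ with probability at least $2/3$. In that case $(g,\hat g)/\|\hat g\|\ge\|g\|/2$. The candidate $p'=x-h\hat g/(2\|\hat g\|)$ then satisfies
$$f_j(p')\le f_j(x)-h\gamma/4+L_2h^2/8\le f_j(x)-\delta/8 .$$
If $\hat g=0$, take $p'=x$.

Generate $2\ell$ candidates. Estimate $f_j$ at each of them to within $\delta/32$, with failure probability at most $e^{-2\ell}$. Let $p$ be the candidate with the smallest estimate. The conclusion fails with probability at most $3^{-2\ell}+2\ell e^{-2\ell}\le e^{-\ell}$. $\square$

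## 2 Convergence rate for maxima of quasiconvex functions

Fix an accuracy $\varepsilon>0$ and a failure probability $\beta\in(0,1)$. Put
$$\tau=\min\Big\{\frac\varepsilon{16},\frac\delta{128}\Big\},\qquad \rho=\min\Big\{\frac12,\frac\tau{L_1}\Big\},\qquad \ell=\Big\lceil C_0\ln\frac{n\bar rD}{\rho\beta}\Big\rceil,\tag{2.1}$$
and let $\eta=n^{-2}\ell^{-6}$ and $T=n^2\ell^8$.

A *run* starts from any $c^0\in M$ and $A_0=DI$. At iteration $k=0,\dots,T-1$ it computes $x^k=\Pi_M(c^k)$ and performs the following steps.

- a) If $\|c^k-x^k\|>\rho$, let $e$ be the unit vector along $A_k^\top(c^k-x^k)$. Otherwise, if $\|A_k\|>8nD$, let $e$ be a unit eigenvector of $A_k^\top A_k$ for its largest eigenvalue. In either of these cases put $Q_k=nee^\top-I$ and $b_k=2ne$, and go to e).
- b) Estimate the active component at $x^k$, or all $r$ components if no active index is supplied. Each estimate has accuracy $\tau$ and failure probability at most $e^{-\ell}$. Let $v$ be the largest estimate and $j$ its index. Record the pair $(x^k,v)$.
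- c) Compute $p$ by Lemma 1.3, applied to $f_j$ at $x^k$.
- d) For $i=1,\dots,n$, draw a fresh pair $(z_i,\omega_i)$ and form $X_i$ by (1.2), with $c=c^k$ and $A=A_k$. If $X_i\notin U$, put $Y_i=1$. Otherwise compute $Y_i$ by Lemma 1.2, with $y=X_i$, $\lambda_0=v-5\tau$ and $t=\tau/\ell$. Let $Q_k$ and $b_k$ be the averages (1.6).
- e) If $\eta\|Q_k\|>1/2$, abort the run. Otherwise put
$$S_k=(1+\eta\nu)I+\eta Q_k,\qquad A_{k+1}=A_kS_k^{-1},\qquad c^{k+1}=c^k-\eta A_{k+1}b_k .$$

The scheme makes $\ell$ runs and returns the recorded point $\hat x$ with the smallest $v$. The first iteration of every run records a point.

**Theorem 2.1.** *Suppose that A1) and A2) hold, together with the following conditions:*

- *i) the gradients $f_i'$ are $L_2$-Lipschitz on $U$;*
- *ii) $\|f_i'(x)\|\ge\gamma$ whenever $x\in M$ and $f_i(x)>f^*+\varepsilon/2$.*

*Then $\hat x$ is an $\varepsilon$-solution with probability at least $1-\beta$. The scheme makes at most $n^2\ell^9$ iterations, and its number of evaluations is always at most*
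$$C\ell^{12}n^2\left((n+\bar r)\frac{\sigma^2}{\varepsilon^2}+(n^2+\bar r)\Big(1+\frac{\sigma^2}{\delta^2}\Big)\right).\tag{2.2}$$

**Proof.** Consider an iteration that reaches step b). If all its estimates are accurate, then
$$|v-f_j(x^k)|\le\tau,\qquad |v-f(x^k)|\le\tau.\tag{2.3}$$
Call the iteration *successful* if $f_j(x^k)\le f^*+\varepsilon/2$. Call it *faulty* if (2.3) fails, or if it is not successful and $f_j(p)>f_j(x^k)-8\tau$. Both properties are determined before step d).

By ii) and Lemma 1.3, an iteration is faulty with probability at most $(\bar r+1)e^{-\ell}$. By Lemma 1.1, it aborts the run with probability at most $e^{-\ell}$. We will show that, whatever happened earlier, a run contains a successful iteration with probability at least $1/2$.

For the analysis only, draw $w$ uniformly from $B_\rho(x^*)$, independently of the scheme. Put $u^k=A_k^{-1}(w-c^k)$. Then $\|u^0\|\le1$, and step e) gives
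$$u^{k+1}=u^k+\eta(\nu u^k+Q_ku^k+b_k).\tag{2.4}$$
We define $u^{k+1}$ by (2.4) also at an iteration that aborts. Let $\mathbb E_k$ denote expectation conditional on $w$ and on everything before step d) of iteration $k$.

*Step 1: the drift.* Suppose that iteration $k$ is neither successful nor faulty, and that $1\le\|u^k\|\le1+\nu$. We claim that
$$\mathbb E_k[(u^k,Q_ku^k+b_k)]\le-5\nu.\tag{2.5}$$

First suppose that step a) applies, and put $s=(e,u^k)$. In the first case of a), the projection inequality gives
$$(c^k-x^k,w-c^k)\le\rho\|c^k-x^k\|-\|c^k-x^k\|^2\le0,$$
so $s\le0$. In the second case $c^k,w\in U$, so $|s|\le\|w-c^k\|/\|A_k\|\le1/(8n)$. In both cases $-2\le s\le1/(8n)$. Hence
$$(u^k,Q_ku^k+b_k)=ns(s+2)-\|u^k\|^2\le3/8-1\le-5\nu .$$

Now suppose that step d) is used. Since the iteration is neither successful nor faulty, both $f_j(x^*)$ and $f_j(p)$ are at most $f_j(x^k)-8\tau\le v-7\tau$. Also $L_1\rho\le\tau$ and $B_\rho(c^k)\subset B_{2\rho}(x^k)\subset U$. Therefore
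$$f_j\le v-6\tau\ \text{ on }B_\rho(x^*)\cup B_\rho(p),\qquad f_j\ge v-3\tau\ \text{ on }B_\rho(c^k).$$
By quasiconvexity, Proposition 1.1 applies to every set
$$K_\lambda=\{y\in U:f_j(y)\le\lambda\},\qquad v-6\tau\le\lambda\le v-4\tau .$$

Let $\zeta$ be an independent random variable with distribution function $\varphi$. Let $\lambda$ be the projection of $v-5\tau+\tau\zeta/\ell$ onto $[v-6\tau,v-4\tau]$. The projection changes the value with probability at most $2e^{-\ell}$. By Lemma 1.2, the mean of $Y_i$ given $(z_i,\omega_i)$ and the past therefore differs from $\mathbb P_\lambda(X_i\notin K_\lambda)$ by at most $6/\Lambda$. If $X_i\notin U$, both quantities equal 1.

Average Proposition 1.1 over $\lambda$ and bound the error by (1.1). The left side of (2.5) is then at most $-6\nu+Cn\sqrt\ell/\Lambda\le-5\nu$, as claimed.

*Step 2: the point $w$ stays near the ellipsoid.* Let $W(u)=\operatorname{dist}^2(u,B_1(0))$. Then
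$$W(u+h)\le W(u)+(W'(u),h)+\|h\|^2 .$$
The vector $W'(u)$ is a nonnegative multiple of $u$, and it vanishes for $\|u\|\le1$.

Freeze the sequence $u^k$ before the update of the first successful or faulty iteration. Also freeze it after an abort, or as soon as its norm exceeds $1+\nu$.

The bounds (1.7) hold for $Q_k$ and $b_k$ in step d) by Lemmas 1.1 and 1.2, and they are immediate in step a). By (2.4), (2.5) and $\nu\|u^k\|^2\le5\nu$, every update before freezing satisfies
$$\mathbb E_k[W(u^{k+1})]\le W(u^k)+C\eta^2n^2\ell .$$
The final value of $W$ thus has expectation at most $CT\eta^2n^2\ell=C\ell^{-3}$. By Markov's inequality, the frozen sequence leaves $B_{1+\nu}(0)$ with probability at most $C\ell^{-3}/\nu^2\le C/\ell$.

*Step 3: the volume decreases.* At an iteration that does not abort, $\operatorname{tr}Q_k=0$ and $\eta\|Q_k\|\le1/2$. The inequality $\ln(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives
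$$\ln\det S_k\ge n\ln(1+\eta\nu)-\eta^2\|Q_k\|_F^2\ge n\eta\nu/2-\eta^2\|Q_k\|_F^2 .$$
By (1.7), the sum of $\eta^2\|Q_k\|_F^2$ over the run has expectation at most $CT\eta^2n^3=Cn\ell^{-4}$. So this sum exceeds $n$ with probability at most $C\ell^{-4}$. Since $Tn\eta\nu/2=n\ell/200$, outside that event a completed run has
$$|\det A_T|\le\big(De^{1-\ell/200}\big)^n\le(\rho/200)^n.\tag{2.6}$$
The point $w$ is uniform on a ball of radius $\rho$ and independent of the run. Comparing volumes, the probability that (2.6) holds and $w\in c^T+2A_TB_1(0)$ is at most $100^{-n}$.

*Step 4: conclusion.* A run without a successful iteration contains a fault, or aborts, or realizes one of the three events bounded in Steps 2 and 3. The total probability is at most
$$T(\bar r+2)e^{-\ell}+C/\ell+C\ell^{-4}+1/100\le1/2 .$$
Hence, with probability at least $1-2^{-\ell}-\ell T\bar re^{-\ell}\ge1-\beta$, some run has a successful iteration and (2.3) holds for all recorded pairs. A successful iteration then records a value $v\le f^*+\varepsilon/2+\tau$. Therefore
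$$f(\hat x)\le f^*+\varepsilon/2+2\tau\le f^*+\varepsilon .$$

Steps b), c) and d) use at most
$$C\bar r\ell(1+\sigma^2/\tau^2),\qquad Cn^2\ell^2(1+\sigma^2/\delta^2),\qquad Cn\ell^3(1+\sigma^2/\tau^2)$$
evaluations, respectively. Multiplying by $\ell T=n^2\ell^9$ and using $\tau^{-2}\le C(\varepsilon^{-2}+\delta^{-2})$ gives (2.2). $\square$

The next statement covers the setting of [12, Theorem 2.1], where $\bar r=1$.

**Corollary 2.1.** *Suppose that i) holds, that $\|f_i'\|\ge\gamma$ on $M$ for all $i$, and that $\bar r\le n$ and $\sigma>0$. There is an absolute constant $C_1$ such that, whenever*
$$\frac N{\ln^{12}N}\ge C_1^2n^4\Big(1+\frac{\sigma^2}{\delta^2}\Big)\qquad\text{and}\qquad N\ge D^2\Big(1+\frac{L_1}\sigma\Big)^2,$$
*the scheme can be run with at most $N$ evaluations so that*
$$\mathbb E[f(\hat x)]-f^*\le2C_1\,\frac{n^{3/2}\sigma\ln^6N}{\sqrt N}.$$

**Proof.** Take $\beta=1/N$ and $\varepsilon=C_1n^{3/2}\sigma N^{-1/2}\ln^6N$, with $C_1\ge1$. Then $\varepsilon,\delta\ge\sigma/\sqrt N$ and $L_1\le\sigma\sqrt N$. So $1/\rho\le128N$, and $\ell\le CC_0\ln N$. For a sufficiently large $C_1$, the quantity (2.2) is at most $N$. The failure event adds at most $L_1D/N\le\varepsilon$ to the expected error. $\square$

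Conditions i) and ii) were needed only to produce the point $p$. This gives a result for nonsmooth components, which may even be constant on open sets.

**Theorem 2.2.** *Suppose that A1) and A2) hold. Suppose also that for each $i$ a point $p_i$ is known with $B_{1/2}(p_i)\subset U$ and $f_i(p_i)\le f^*$. Run the scheme with $\tau=\varepsilon/16$, and take $p=p_j$ in step c). Then $\hat x$ is an $\varepsilon$-solution with probability at least $1-\beta$, and the number of evaluations is at most*
$$C\ell^{12}n^2(n+\bar r)\big(1+\sigma^2/\varepsilon^2\big).$$

**Proof.** If an iteration reaches step b) and is not successful, then $f_j(p_j)\le f^*<f_j(x^k)-8\tau$. This inequality and $B_\rho(p)\subset U$ are the only properties of $p$ used in the proof of Theorem 2.1. Step c) now uses no evaluations. $\square$

**Remark 2.1.** The points $p_i$ may be infeasible and different from one another, and $f^*$ need not be known. An example is the location problem $f_i(x)=\phi_i(\|x-p_i\|_i)$, with known sites $p_i$, unknown norms $\|\cdot\|_i$ and unknown nondecreasing Lipschitz functions $\phi_i$.

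## 3 The case of strongly quasiconvex components

A function $g$ is *strongly quasiconvex* on $M$ with modulus $\mu>0$ if, for all $x,y\in M$ and $t\in[0,1]$,
$$g(ty+(1-t)x)\le\max\{g(x),g(y)\}-\mu t(1-t)\|x-y\|^2 .\tag{3.1}$$
Theorem 3.1 of [12] assumes nonvanishing gradients. It bounds the mean squared distance to $x^*$ by $O(T^{-1/2})$ with $N\asymp T^{3/2}$ evaluations, that is, by $O(N^{-1/3})$.

Because condition ii) concerns only suboptimal levels, we obtain $\widetilde O(N^{-1/2})$ with no lower bound on the gradients. We use the known gradient-dominance argument for strongly quasiconvex functions; see the survey [20].

**Theorem 3.1.** *Let i) hold, and let each $f_i$ be strongly quasiconvex on $M$ with modulus $\mu$. Suppose that $\bar r\le n$ and $\max\{\mu,\varepsilon\}\le L_2$. Then the scheme with $\gamma^2=\mu^2\varepsilon/(3L_2)$ uses*
$$\widetilde O\left(n^4\Big(1+\frac{L_2^4\sigma^2}{\mu^4\varepsilon^2}\Big)\right)$$
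*evaluations. With probability at least $1-\beta$, it returns an $\varepsilon$-solution satisfying $\|\hat x-x^*\|^2\le4\varepsilon/\mu$.*

**Proof.** Let $x\in M$ satisfy $f_i(x)>f^*+\varepsilon/2$, and put $g=f_i'(x)$. Applying (3.1) to $f_i$ with $y=x^*$ and letting $t\to0$ gives $(g,x-x^*)\ge\mu\|x-x^*\|^2$. Hence $\|x-x^*\|\le\|g\|/\mu$, and
$$\frac\varepsilon2<f_i(x)-f_i(x^*)\le\frac{\|g\|^2}\mu+\frac{L_2\|g\|^2}{2\mu^2}\le\frac{3L_2\|g\|^2}{2\mu^2}.$$
So ii) holds, and Theorem 2.1 applies with $\delta=\mu^2\varepsilon/(3L_2^2)$.

The maximum $f$ also satisfies (3.1). Taking $t=1/2$ gives $\mu\|\hat x-x^*\|^2/4\le f(\hat x)-f^*$. $\square$

## 4 Lower bounds on the number of evaluations

In this section the noise is independent and Gaussian with variance $\sigma^2>0$. Methods may be adaptive and randomized.

Let $n=d+1$, and write $x=(y,t)\in\mathbb R^d\times\mathbb R$. For $R\ge1$ take
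$$M=\{(y,0):\|y\|\le R\},\qquad U=M+B_1(0).$$
Given a continuous function $F(s,t)$ on the rectangle $|s|\le1+1/R$, $|t|\le1$, put
$$f^a(y,t)=F(s_a(y),t),\qquad s_a(y)=\frac{(a,y)}R,\qquad a\in\{\pm d^{-1/2}\}^d .$$

**Lemma 4.1.** *Let $m>0$ and $H\ge2$. Suppose that*

1. *$|F(s,t)-F(s',t)|\le m|s-s'|$ for $s,s'\le1/2$;*
2. *$|F(s,t)-F(1/2,t)|\le mH$ for $s\ge1/2$;*
3. *$F(s,0)>F(1,0)+\varepsilon$ for $s\le1/2$.*

*Let $d\ge C\ln H$ with $C$ sufficiently large. If a method makes $N\le10^{-4}d^2\sigma^2/m^2$ evaluations of $f^a$, then for some $a$ it returns an $\varepsilon$-solution with probability at most $1/4$.*

**Proof.** Let $a$ be uniformly distributed. Call a point *close* if $s_a(y)>1/2$. By condition 3, every $\varepsilon$-solution is close. Put $q=e^{-d/64}$. Let $\mathcal E$ be the event that the output is close or that more than $qN$ queries are close. It suffices to prove $\mathbb P(\mathcal E)\le1/4$.

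First run the method with $F$ replaced by $\bar F(s,t)=F(\min\{s,1/2\},t)$. Let $P_a$ be the law of the transcript, including the random seed, and let $p_a$ be its density. Let $a^i$ be $a$ with its $i$-th sign reversed. On $U$ we have $\|y\|\le2R$, so
$$\sum_i(s_a(y)-s_{a^i}(y))^2\le16/d .$$
Condition 1 and the chain rule for relative entropy give
$$\sum_i\mathrm{KL}(P_a\|P_{a^i})\le\frac{8Nm^2}{d\sigma^2}.$$

The logarithmic Sobolev inequality on the cube [21] states that
$$\mathbb E[g^2\ln g^2]-\mathbb E[g^2]\ln\mathbb E[g^2]\le\frac12\sum_i\mathbb E\big[(g(a)-g(a^i))^2\big].$$
Apply it to $g(a)=\sqrt{p_a}$ and integrate over transcripts. Since $\int(\sqrt{p_a}-\sqrt{p_{a^i}})^2\le\mathrm{KL}(P_a\|P_{a^i})$, the mutual information $\mathcal I$ between $a$ and the transcript satisfies
$$\mathcal I\le\frac{4Nm^2}{d\sigma^2}\le4\cdot10^{-4}d .$$

By Hoeffding's inequality, a fixed point of $U$ is close with probability at most $e^{-d/32}=q^2$. If the transcript were independent of $a$, Markov's inequality would therefore bound the probability of $\mathcal E$ by $q^2+q\le2q$. By the data-processing inequality, the probability of $\mathcal E$ in the model $\bar F$ is at most
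$$\frac{\mathcal I+\ln2}{\ln(1/(2q))}\le\frac18 .$$

Now consider an oracle that answers the first $\lfloor qN\rfloor$ close queries according to $F$, and all other queries according to $\bar F$. By condition 2, the relative entropy of its transcript with respect to $P_a$ is at most
$$\frac{qNm^2H^2}{2\sigma^2}\le d^2H^2e^{-d/64}\le\frac1{32}.$$
By Pinsker's inequality, $\mathcal E$ has probability at most $1/8+1/8$ under this oracle. Outside $\mathcal E$, its transcript density equals that of the true oracle. Hence $\mathcal E$ has the same probability under the true oracle. $\square$

In both theorems below, $\kappa\ge9$ and $R=8\kappa^2$, so that $D\le17\kappa^2$. Put
$$\vartheta(s)=\frac1\kappa+\frac{1-s}4,\qquad h(s)=\frac1{\vartheta(s)} .$$
Then $h(1)=\kappa$, and $h(s)\le8$ for $s\le1/2$. For $|s|\le1+1/R$ we have
$$1\le h\le2\kappa,\qquad h'=h^2/4\le\kappa^2,\qquad h''=h^3/8\le\kappa^3.\tag{4.1}$$

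The first theorem shows that neither noise term in (0.2) can be dropped. A bound of order $n^2\sigma^2/\varepsilon^2$ is already known for convex functions [22]. The new part is the term containing $\delta$.

**Theorem 4.1.** *Let $\varepsilon>0$, $0<\gamma\le L_2$, $\delta=\gamma^2/L_2$ and $\kappa=9+\varepsilon/\delta$, and let $n\ge C\ln\kappa$. Consider the problems with $r=1$ that satisfy A1) with $L_1=8\kappa\gamma+L_2$, condition i), and $\|f'\|\ge\gamma$ on $M$. A method that finds an $\varepsilon$-solution of each of them with probability at least $1/2$ needs*
$$N\ge\frac{n^2\sigma^2}C\Big(\frac1{\varepsilon^2}+\frac1{\delta^2}\Big).$$

**Proof.** If $\varepsilon\le\delta$, apply Lemma 4.1 to $F(s,t)=\gamma t-4\varepsilon s$, with $m=4\varepsilon$ and $H=2$.

Now let $\varepsilon>\delta$. For $h>0$ define
$$\Phi(h,v)=\begin{cases}-h^2,&v\le-h,\\ 2hv+v^2,&-h\le v\le0,\\ 2hv,&0\le v\le h,\\ h^2+v^2,&v\ge h,\end{cases}$$
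and put
$$F(s,t)=8\delta\,\Phi\Big(h(s),\ \frac{L_2t}{8\gamma}-\frac12\Big).$$

*Quasiconvexity.* Both $\vartheta$ and $v=L_2t/(8\gamma)-1/2$ are affine functions of $x$. So it suffices to show that each set $\{(\vartheta,v):\vartheta>0,\ \Phi(1/\vartheta,v)\le\lambda\}$ is convex.

For $\lambda\ge0$, this set is $\{v\le V(\vartheta)\}$, where
$$V(\vartheta)=\frac{\lambda\vartheta}2\quad\text{if }\lambda\vartheta^2\le2,\qquad V(\vartheta)=\sqrt{\lambda-\vartheta^{-2}}\quad\text{otherwise}.$$
Both pieces are concave, and they have the same value and derivative at the junction. Hence $V$ is concave.

For $\lambda<0$, the set is given by
$$0<\vartheta\le|\lambda|^{-1/2},\qquad v\le\frac{\sqrt{1-|\lambda|\vartheta^2}-1}\vartheta .$$
The right side is a power series in $\vartheta$ with nonpositive coefficients, so it is concave.

*Derivatives.* The function $\Phi$ is continuously differentiable, with $|\Phi_h|\le2h$ and $|\Phi_v|\le2\max\{h,|v|\}$. On each piece, its second derivatives have modulus at most 2. By (4.1) and $\delta\le\gamma\le L_2$,
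$$|F_t|\le4\kappa\gamma+L_2,\qquad |F_s|/R\le4\kappa\gamma,$$
and almost everywhere
$$|F_{tt}|\le L_2/4,\qquad |F_{st}|/R\le L_2/4,\qquad |F_{ss}|/R^2\le3L_2/4 .$$
So $f^a$ is $L_1$-Lipschitz and its gradient is $L_2$-Lipschitz. At $t=0$ we have
$$F=8\delta\,(1/4-h(s)),\qquad F_t=\gamma(2h(s)-1)\ge\gamma .$$

*The conditions of Lemma 4.1.* For $s\le1/2$ we have $F(s,0)-F(1,0)\ge8\delta(\kappa-8)>\varepsilon$. Moreover $|F_s|\le4\delta h^3$. This is at most $2048\,\delta$ for $s\le1/2$, and at most $32\,\delta\kappa^3$ everywhere. So the lemma applies with $m=2048\,\delta$ and $H=\kappa^3$.

In both cases $N\ge n^2\sigma^2/(C\min\{\varepsilon,\delta\}^2)$, which proves the theorem. $\square$

The second theorem shows that access to the components, which the model of [12] provides, is essential for removing the condition number.

**Theorem 4.2.** *Let $\kappa\ge16$, $0<\varepsilon\le\kappa\gamma/4$ and $n\ge C\ln\kappa$. Consider the problems with $r=3$ that satisfy A1) with $L_1=4\kappa\gamma$, condition i) with $L_2=\gamma$, and $\|f_i'\|\ge\gamma$ on $M$. Suppose that a method observes only noisy values of $f=\max_if_i$, and finds an $\varepsilon$-solution of each such problem with probability at least $1/2$. Then it needs*
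$$N\ge\frac1C\Big(\frac{L_1}\gamma\Big)^2\frac{n^2\sigma^2}{\varepsilon^2}.$$

**Proof.** Put $t_0=4\varepsilon/(\kappa\gamma)\le1$. Let $F=\max\{F_1,F_2,F_3\}$, where
$$F_1=\gamma(t-t_0)h(s),\qquad F_2=\kappa\gamma(4t-t_0),\qquad F_3=\kappa\gamma(-4t-t_0).$$
The function $F_1$ is a ratio of affine functions with a positive denominator, so it is quasiconvex. By (4.1),
$$\gamma\le\partial_tF_1\le2\kappa\gamma,\qquad \frac{|\partial_sF_1|}R\le\frac\gamma4,\qquad \frac{|\partial_s\partial_tF_1|}R\le\frac\gamma8,\qquad \frac{|\partial_s^2F_1|}{R^2}\le\frac\gamma8,$$
and $\partial_t^2F_1=0$. The functions $F_2$ and $F_3$ are affine with slope $L_1$. So all three components are admissible.

We have $F(1,0)=-4\varepsilon$, while $F(s,0)\ge-8\gamma t_0\ge-2\varepsilon$ for $s\le1/2$. This is condition 3 of Lemma 4.1.

If $|t|\ge2t_0$, then
$$F_1\le2\kappa\gamma(|t|+t_0)\le\kappa\gamma(4|t|-t_0),$$
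so $F$ does not depend on $s$. If $|t|\le2t_0$, then $|\partial_sF_1|\le12\varepsilon h'(s)/\kappa$. Here $h'\le16$ for $s\le1/2$, and $h'\le\kappa^2$ everywhere. Hence Lemma 4.1 applies with $m=192\,\varepsilon/\kappa$ and $H=\kappa^2$. $\square$

For comparison, Theorem 2.1 solves the same problems from $\widetilde O\big(n^3\sigma^2/\varepsilon^2+n^4(1+\sigma^2/\gamma^2)\big)$ noisy values of the three components, without an active index.

**Remark 4.1.** In the range of Theorem 4.1, the bounds determine the dependence of the statistical cost on $\varepsilon$, $\sigma$, $\gamma$ and $L_2$, up to powers of $n$ and logarithms. They do not determine the exponents of $n$, which are 3 and 4 in (0.2) and 2 in the lower bound. We have not tried to minimize the power of the logarithm. Unlike the scheme of [12, Theorem 2.1], ours uses upper bounds on $L_1$, $L_2$, $\sigma$ and a lower bound on $\gamma$.
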